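# Path-based convergence rates of high-order ARX models in dynamic networks with reduced rank noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-step least squares methods for dynamic networks start from a high-order ARX model, whose residual is used to detect the noise rank and to reconstruct the innovation. We ask how fast this residual converges with the ARX order $n$ when the noise has reduced rank. We consider stable networks whose impulse responses decay at a common rate $\rho^t$ and are otherwise random, as under standard priors of kernel-based identification. With $L$ nodes and $p$ noise sources, the $L-p$ vanishing eigenvalues of the population residual covariance almost surely behave as $\rho^{2\gamma_i n+o(n)}$. The exponents $\gamma_i$ exceed one, and they are the slopes of a polygon obtained by counting vertex-disjoint paths. If every nonempty set of noise sources enters more nodes than it has members, the mean square error of the reconstructed innovation decays with the smallest of these exponents. If all noise sources and all $K$ excitations enter all nodes, every exponent equals $(L+K)/(p+K)$. For arbitrary nonrandom coefficients with the same decay, the determinant of the residual covariance decays at least as fast along a subsequence of orders.

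## 1 Introduction

A dynamic network describes measured signals that are coupled by linear modules and driven by excitations and disturbances [2]. In a large network a few noise sources may disturb many nodes, so that the disturbance spectrum is singular. Identification methods for this reduced rank situation have been developed in [3,4]. Fonken, Ramaswamy and Van den Hof [1] avoid non-convex optimization by a sequence of linear regressions, which ends with weighted null-space fitting [5].

Their first regression is an unstructured ARX model of high order $n$. The small eigenvalues of its residual covariance reveal the noise rank, and the residual replaces the unmeasured innovation in later steps. The analysis in [1] lets $n$ tend to infinity. This leaves open how large $n$ has to be, and whether the network and disturbance topologies have any bearing on it.

For full rank noise the answer is classical. The error of the best predictor of order $n$ is comparable to that of the ideal predictor truncated at lag $n$, and analyses of high-order ARX models rest on this truncation error [6,7]. For singular processes with generic rational transfer functions, an exact autoregression of finite order exists [8,9]; see [10] for a survey. That order grows with the orders of the filters. These results therefore give no rate in the nonparametric regime, where the filters are complex compared with the ARX model.

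Two other results are related. Rosenblatt [11] found exponential decay of the prediction error for scalar processes whose spectrum vanishes on an arc. Parfenov [12] proved Gonchar's conjecture that rational approximation of an analytic function doubles the exponent of polynomial approximation along a subsequence. That doubling corresponds to two signals driven by one source. We are not aware of exact rates for singular vector processes, or of any link between such rates and a graph.

The objective of this paper is to determine the exact rates for every network and disturbance topology, when the filter coefficients are random with a common exponential decay. A parameter count, as in Hermite–Padé approximation, suggests the answer. A regression on $M$ signals has $Mn$ coefficients, so with $m$ sources it might cancel $Mn/m$ lags of each source instead of $n$. There are two obstacles. A sparse graph prevents the coefficients from being shared evenly among the sources. Moreover, the cancellation involves block Toeplitz systems whose ill-conditioning could destroy the gain. We resolve the first obstacle through the principal partition of the path matroid, and the second through a determinant estimate followed by a division argument.

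Section 2 defines the setting and Section 3 constructs the exponents. The rates are stated in Section 4, and the two estimates behind them in Section 5. Examples follow in Section 6 and conclusions in Section 7. All proofs are in the Appendix.

## 2 Dynamic networks

We use the network model of [1,2] and write $x=q^{-1}$ for the delay operator:

$$w=G(x)w+R(x)r+H(x)e. \tag{1}$$

Here

- $w$ contains the $L$ measured node signals, and $G$ has zero diagonal;
- $r$ contains $K\ge0$ measured excitation signals;
- $e$ contains $p\le L$ unmeasured white noise sources.

The graph of the network has a vertex for each component of $w$, $r$ and $e$. It has an edge for each entry of $G$, $R$ and $H$ that is not fixed to zero, and we call these entries *filters*. Fix $0<\rho<1$.

**Assumption 1.**

a. $G(0)=0$ and $H(0)=[I\ \ \Gamma^\top]^\top$.

b. Every node is reached by a path from $r$ or $e$, and every $r_k$ enters some node.

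c. All filters have real coefficients and are analytic in $|x|<1/\rho$.

d. The network is stable: $\det(I-G(x))\ne0$ for $|x|\le1$.

e. The noise $e$ has covariance $\Lambda>0$. The excitation $r$ is stationary and uncorrelated with $e$, with a spectral density that is bounded and uniformly positive definite.

Exact rates require the exclusion of special coefficients, such as those that make two node signals identical. We do this by drawing the coefficients at random.

**Assumption 2.** Each filter $f$ has the form $\sum_{t\ge0}\xi_{f,t}\rho^tx^t$. Each direct term $\xi_{f,0}$ is fixed at $0$ or $1$ or is random, and all other $\xi_{f,t}$ are random. For some $\beta<\infty$, each random $\xi_{f,t}$ satisfies $\mathbb E|\xi_{f,t}|\le\beta$ and has a conditional density, given all the others, that is bounded by $\beta$.

Independent uniform coefficients qualify. So do independent filters drawn from the Gaussian DI, TC or DC priors of [13] with a common decay rate, for which $\xi_{f,\cdot}$ is white noise or a stable first-order autoregression. Assumption 2 implies Assumption 1c almost surely. Throughout, "almost surely" refers to the event that Assumption 1d holds. This event is certain if the network has no loops, or if the random coefficients are bounded by a sufficiently small constant.

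Collect the $M=L+K$ measured signals in $y$ and the $m=p+K$ external signals in $s$:

$$y=\begin{bmatrix}w\\ r\end{bmatrix}=T(x)s,\qquad s=\begin{bmatrix}r\\ e\end{bmatrix},\qquad T=\begin{bmatrix}I-G&0\\0&I\end{bmatrix}^{-1}\begin{bmatrix}R&H\\ I&0\end{bmatrix}. \tag{2}$$

Let $\varepsilon_n(t)$ be the residual of the best linear predictor of $w(t)$ from $w(t-1),\dots,w(t-n)$ and $r(t),\dots,r(t-n)$, and let $\Lambda_n$ be its covariance. Omitting $r(t-n)$, as in [1], gives a covariance between $\Lambda_n$ and $\Lambda_{n-1}$ and changes none of our limits.

Write $\breve e=H(0)e$ and $\breve\Lambda=\operatorname{cov}(\breve e)$, which has rank $p$. Since $\varepsilon_n(t)-\breve e(t)$ is uncorrelated with $e(t)$,

$$\Lambda_n-\breve\Lambda=\operatorname{cov}(\varepsilon_n-\breve e). \tag{3}$$

## 3 Path-based exponents

Let $\mathcal Y$ be the set of measured signals. For $U\subseteq\mathcal Y$, let $b(U)$ be the largest number of vertex-disjoint paths from the external signals to $U$. An excitation in $U$ counts as a path of length zero. Assumption 1 gives $b(\mathcal Y)=m$, and $b(U)\ge1$ for nonempty $U$. Let $T_U$ denote the rows of $T$ indexed by $U$.

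**Lemma 1** ([14,15]). The rank of $T_U$ is at most $b(U)$. It equals $b(U)$ when the filters are replaced by generic real numbers.

The exponents are constructed in two steps.

- **Step 1.** Form the upper concave hull of the points $(b(U),|U|)$, $U\subseteq\mathcal Y$. It runs from $(0,0)$ to $(m,M)$.
- **Step 2.** If its $h$-th side has width $m_h$ and height $M_h$, list the slope $\theta_h=M_h/m_h$ exactly $M_h-m_h$ times.

All slopes are at least one, because $m-b(U)\le M-|U|$. The list thus has $M-m=L-p$ entries,

$$\gamma_1\ge\dots\ge\gamma_{L-p}>1,\qquad \bar\gamma:=\gamma_1+\dots+\gamma_{L-p}.$$

The last slope of the polygon is

$$\gamma_*=\min_{U:\ b(U)<m}\frac{M-|U|}{m-b(U)}. \tag{4}$$

This is the smallest number of measurements that must be discarded per lost path. It equals $\gamma_{L-p}$ whenever it exceeds one. The polygon describes the principal partition of the matroid with rank function $b$, and it can be computed in polynomial time [16].

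For later use, define for $\theta\ge0$

$$\phi(\theta)=\max_U\big(|U|-\theta b(U)\big)=\sum_h m_h(\theta_h-\theta)^+ .$$

Since $\int_0^\infty\phi-M/2=\frac12\sum_hm_h\theta_h(\theta_h-1)=\bar\gamma/2$, we have

$$\sum_{\ell\ge1}n\,\phi(\ell/n)-\tfrac12Mn(n-1)=\tfrac12\bar\gamma n^2+O(n). \tag{5}$$

## 4 Accuracy of the high-order ARX model

### 4.1 Estimating the noise rank

Order the eigenvalues increasingly, $\lambda_1\le\lambda_2\le\cdots$. By (3), the $p$ largest eigenvalues of $\Lambda_n$ stay away from zero. The rank test has to recognize the others as zero.

**Proposition 1** (Rates of the vanishing eigenvalues). Under Assumptions 1 and 2, almost surely

$$\lim_{n\to\infty}\lambda_i(\Lambda_n)^{1/(2n)}=\rho^{\gamma_i},\qquad i=1,\dots,L-p.$$

**Proof:** See Appendix D.

For the product of the eigenvalues, random coefficients are the worst case in the following sense.

**Proposition 2** (Arbitrary coefficients). Every network that satisfies Assumption 1 has

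$$\liminf_{n\to\infty}(\det\Lambda_n)^{1/(2n)}\le\rho^{\bar\gamma}.$$

**Proof:** See Appendix D.

**Remark 1.** Sampling error puts no floor under the small eigenvalues. For any data length, the least squares residual covariance $\hat\Lambda$ is dominated by the sample covariance of $\varepsilon_n$, so $\mathbb E\hat\Lambda\preceq\Lambda_n$. Taking the trace over the first $i$ eigenvectors of $\Lambda_n$ gives $\mathbb E\lambda_i(\hat\Lambda)\le i\,\lambda_i(\Lambda_n)$.

### 4.2 Reconstructing the innovation

**Proposition 3** (Rate of the reconstructed innovation). Under Assumptions 1 and 2, the following statements hold almost surely.

(a) If $\rho\le\varrho<1$ and $H(x)$ has full column rank for all $|x|<1/\varrho$, then

$$\limsup_{n\to\infty}\|\Lambda_n-\breve\Lambda\|^{1/(2n)}\le\varrho^{\gamma_*}.$$

(b) Suppose that every nonempty set $X$ of noise sources directly enters at least $|X|+1$ nodes. Then $\gamma_*>1$ and

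$$\lim_{n\to\infty}\|\Lambda_n-\breve\Lambda\|^{1/(2n)}=\rho^{\gamma_*}.$$

**Proof:** See Appendix E.

Truncating an ideal predictor at lag $n$ gives the bound in (a) with exponent one. An ARX model of order $n$ thus achieves the truncation bound for lag $\gamma_*n$. For full rank noise $\gamma_*=1$, and the classical bound is recovered.

**Remark 2.** In case (b), the smallest order for which $\|\Lambda_n-\breve\Lambda\|\le1/N$ is asymptotic to $\log N/(2\gamma_*\log(1/\rho))$ as $N\to\infty$. The regression needs no knowledge of the topology to obtain this gain.

### 4.3 Unit gain excitation and rational filters

In the simulations of [1] the excitations enter with unit gain, which Assumption 2 does not allow. Suppose that $R$ consists of distinct columns of the identity. Define the *opened network* by splitting each excited node $j$ into two vertices. The signal $\tilde w_j=w_j-r_j$ becomes a node and keeps the incoming modules and noise filters. The signal $w_j$ becomes an excitation and keeps the outgoing modules.

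**Corollary 1.** Let a network with such an $R$ satisfy Assumption 1, and let its opened network satisfy Assumptions 1a–d and 2. Then Propositions 1 and 3 hold with the exponents of the opened network.

The rates also apply to rational filters whose order is large compared with $n$.

**Corollary 2.** Under Assumptions 1 and 2 there is a constant $c$, depending only on $\rho$ and the graph, with the following property. The limits in Propositions 1 and 3(b) are unchanged if $\Lambda_n$ is computed after truncating all filters at a lag $\mu_n\ge cn$.

**Proof:** See Appendix F for both corollaries.

## 5 Theoretical analyses

### 5.1 Reduction to polynomial approximation

For a row vector $v=\sum_tv_tx^t$, put $\|v\|_a^2=\sum_t|v_t|^2a^{2t}$ and $\|v\|=\|v\|_1$. Let $\mathcal P_n$ denote the polynomial row vectors of degree less than $n$. For $c\in\mathbb R^L$,

$$c^\top\Lambda_nc=\min_u\operatorname{var}(uy),\qquad c^\top(\Lambda_n-\breve\Lambda)c=\min_u\operatorname{var}(uy-c^\top\breve e), \tag{6}$$

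where $u\in\mathcal P_{n+1}$ and the first $L$ entries of $u(0)$ equal $c^\top$.

By Assumption 1e, both forms change by at most constant factors when $s$ is replaced by white noise of unit covariance. We make this replacement from now on. The residual covariance $\Sigma_n$ of the autoregression of $y$ of order $n$ then satisfies

$$c^\top\Sigma_nc=\min_{u\in\mathcal P_{n+1},\ u(0)=c^\top}\|uT\|^2,\qquad 
\Sigma_n=\begin{bmatrix}I&R(0)\\0&I\end{bmatrix}\begin{bmatrix}\Lambda_n&0\\0&I\end{bmatrix}\begin{bmatrix}I&R(0)\\0&I\end{bmatrix}^{\!\top}. \tag{7}$$

Hence $\det\Sigma_n=\det\Lambda_n$, and the vanishing eigenvalues of the two matrices agree up to constant factors.

### 5.2 Two estimates

The first estimate supplies the upper bounds in Propositions 1 and 3.

**Proposition 4** (Approximation). Under Assumptions 1 and 2, the following holds almost surely. Let $U\neq\emptyset$ and $\theta\ge1$ satisfy

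$$|U|-|V|\ge\theta\,\big(b(U)-b(V)\big)\quad\text{for all }V\subseteq U. \tag{8}$$

Let $k$ be a row vector indexed by $U$, with real coefficients and analytic in $|x|<1/\varrho$, where $\rho\le\varrho<1$. Then there are real $u_n\in\mathcal P_{n+1}$ with $u_n(0)=k(0)$ and

$$\limsup_{n\to\infty}\|(k-u_n)T_U\|^{1/n}\le\varrho^{\theta}.$$

**Proof:** See Appendix B.

The second estimate shows that these bounds are sharp. Let $\Delta_n=\prod_{j=0}^{n-1}\det\Sigma_j$, which is the determinant of the covariance matrix of $n$ consecutive samples of $y$. For a uniformly positive definite spectrum, Szegő's theorem gives $\log\Delta_n=O(n)$. With reduced rank noise the leading term is quadratic.

**Proposition 5** (Block Toeplitz determinant). Under Assumption 1,

$$\limsup_{n\to\infty}n^{-2}\log\Delta_n\le\bar\gamma\log\rho .$$

If Assumption 2 also holds, then almost surely $n^{-2}\log\Delta_n\to\bar\gamma\log\rho$.

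**Proof:** See Appendix C.

## 6 Examples

In all examples the filters follow Assumption 2.

### 6.1 Global disturbances

Let every external signal enter every node. Then $b(U)=\min(|U|,m)$, and all exponents equal $(L+K)/(p+K)$. Suppose that $p<L$ and choose the order as in Remark 2. Each node-wise regression then has

$$(1+o(1))\,\frac{(p+K)\log N}{2\log(1/\rho)}$$

coefficients, for a fixed network and $N\to\infty$. The leading term depends on the number of external signals and not on the number of nodes.

### 6.2 The effect of one module

Let $e_1$ enter nodes $1,3,4,5$ and let $e_2$ enter nodes $2,6$, with no modules or excitations. The polygon passes through $(1,4)$ and $(2,6)$, so the exponents are $4,4,4,2$.

Now add a module from node 6 to node 5. The largest set with $b(U)=1$ has three members, and the exponents become $3,3,3,3$. The extra module lowers the order required in Remark 2 by a third.

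### 6.3 A six-node network

The example topology of [1] has modules $4\to1$, $5\to2$, $1\to3$, $5\to3$, $2\to4$, $1\to5$, $6\to5$ and $3\to6$. The sources $e_1,\dots,e_4$ enter the node sets $\{1\}$, $\{2,3,4,5,6\}$, $\{3,5\}$ and $\{1,4,6\}$.

Without excitation, any two nodes have $b=2$, any four have $b\ge3$, and any five have $b=4$. The polygon is a single segment, and both exponents equal $3/2$.

For $R=I$ we use Corollary 1. The smallest sets with $|U|>b(U)$ have six members, and two of them are

$$\{\tilde w_2,\tilde w_3,\tilde w_5,w_1,w_5,w_6\},\qquad \{\tilde w_2,\tilde w_4,\tilde w_6,w_2,w_3,w_5\}.$$

Their union has ten members and $b=8$, and it is the smallest set with $|U|-b(U)=2$. Both exponents equal $5/4$. Exciting every node therefore slows the decay of the eigenvalues used in the rank test.

## 7 Conclusions

With reduced rank noise, and with random filters that share an exponential decay rate, the vanishing eigenvalues of the ARX residual covariance have exact rates given by vertex-disjoint paths. Under a matching condition on the disturbance topology, the same holds for the error of the reconstructed innovation. The required ARX order is then smaller than the truncation bound suggests, by the factor $\gamma_*$.

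The exact rates concern population quantities and filters of infinite or high order. They do not describe a fixed network of low order, where the autoregression can become exact [8]. Filters with different decay rates, and matching lower bounds for sample covariances, are not treated here.

## Appendix

Below, $C\ge1$ denotes constants that may depend on the network and on fixed radii, but not on $n$.

### A Minors of the Toeplitz matrices

Let $\mathcal T_U(n,\ell)$ be the matrix of the map $u\mapsto u(x)T_U(x/\rho)\bmod x^\ell$ on $\mathcal P_n$. Its rows have lags $0,\dots,n-1$ and its columns have lags $0,\dots,\ell-1$. Its entries are polynomials in the $\xi_{f,t}$. The word *symbolic* means that the random coefficients are treated as indeterminates. Nullity refers to the kernel of the map.

The *excess* of a minor is the total lag of its columns minus the total lag of its rows. If $u\mapsto uT_U\bmod x^\ell$ is written in the monomial bases that are orthonormal for $\|\cdot\|_a$, each of its minors equals the corresponding minor of $\mathcal T_U(n,\ell)$ times $(\rho a)^{\text{excess}}$.

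We use two standard facts.

- By the Smith form, a power series matrix of rank $b$ induces a map modulo $x^\ell$ whose rank lies between $\ell b-c$ and $\ell b$, with $c$ independent of $\ell$.
- Rado's theorem [17,18] states the following. Let $A_1,\dots,A_N$ be nonempty subsets of a finite-dimensional vector space. The largest dimension spanned by one vector from each $A_i$ is $\min_I\big(\dim\operatorname{span}\bigcup_{i\in I}A_i+N-|I|\big)$.

**Lemma 2.** There is an integer $c_0\ge0$ such that, for all $U$ and $\ell\ge n$, the symbolic nullity of $\mathcal T_U(n,\ell)$ is at most

$$\max\Big\{0,\ \max_{\emptyset\ne V\subseteq U}\big(n|V|-\ell\,b(V)+c_0\big)\Big\}.$$

*Proof.* It suffices to exhibit one choice of coefficients that satisfies the bound. Take first-degree filters with admissible direct terms and generic coefficients at lag one. By Lemma 1, applied at $x=1$, their transfer matrix $T^\circ$ satisfies $\operatorname{rank}T_V^\circ=b(V)$ for all $V$.

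For $V\subseteq U$, let $\mathcal K_V$ consist of the $v\in\mathcal P_\ell$ that are supported on $V$ and satisfy $vT^\circ\equiv0\bmod x^\ell$. Then $\mathcal K_\emptyset=0$, and the first fact gives

$$\dim\mathcal K_V\le\ell\,(|V|-b(V))+c_0.$$

For each $j\in U$, take $\ell-n$ copies of the set of functionals $\{v\mapsto v_j(z):z\in\mathbb R\setminus\{0\}\}$ on $\mathcal K_U$. The common kernel of all the functionals with $j\notin V$ is $\mathcal K_V$. By Rado's theorem, we can choose $\ell-n$ points $z_{ji}$ for each $j$ so that the common kernel of the chosen functionals has dimension

$$\max_{V\subseteq U}\big(\dim\mathcal K_V-(\ell-n)|V|\big).$$

This is at most the asserted bound.

Put $D_j=\prod_i(1-x/z_{ji})$ for $j\in U$ and $D_j=1$ otherwise. Write $D=\operatorname{diag}(D_j)=\operatorname{diag}(D_w,D_r)$. The map $u\mapsto uD$ embeds the kernel of $u\mapsto u(DT^\circ)_U\bmod x^\ell$ on $\mathcal P_n$ into that common kernel.

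Finally, consider the network with formal power series filters

$$D_wG^\circ D_w^{-1},\qquad D_wR^\circ D_r^{-1},\qquad D_wH^\circ .$$

It conforms to the graph and has the same direct terms. Its transfer matrix is $DT^\circ\operatorname{diag}(D_r^{-1},I)$, and the last factor does not affect the kernel. Its coefficients are the required values of the $\xi_{f,t}$. ∎

For each nonempty $U$ and each $n\le\ell\le Mn+c_0$, fix a symbolically nonzero minor $Q_{U,n,\ell}$ of $\mathcal T_U(n,\ell)$ of maximal size. Choose its columns greedily in order of increasing lag.

**Lemma 3.** Almost surely, for all large $n$, all these minors satisfy $|Q_{U,n,\ell}|\ge\exp(-n^{3/2})$.

*Proof.* By (2), $\mathcal T_U(n,\ell)$ is a submatrix of $\mathbf A^{-1}\mathbf B$, where $\mathbf A$ and $\mathbf B$ are block Toeplitz matrices with $M\ell$ rows and entries $0$, $1$ or $\pm\xi_{f,t}$. Since $G(0)=0$, we have $\det\mathbf A=1$. Every minor of $\mathbf A^{-1}\mathbf B$ is therefore, up to sign, a maximal minor of $[\mathbf A\ \ \mathbf B]$. It is an integer polynomial of degree at most $d=M\ell=O(n)$.

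We claim that every nonzero integer polynomial $Q$ of degree at most $d$ in the random coefficients satisfies

$$\mathbb E|Q|^{-1/(2d)}\le(1+4\beta)^{\deg Q/d}. \tag{9}$$

This is clear for constants, and we use induction on the number of variables. Single out a variable $\xi$ and write $Q=Q_1\prod_{i=1}^{d_1}(\xi-z_i)$. Here $Q_1$ is a nonzero integer polynomial in the other variables, of degree at most $\deg Q-d_1$. Conditionally on the other variables, $\mathbb E|\xi-z|^{-1/2}\le1+4\beta$ for every complex $z$. Hölder's inequality then bounds the conditional mean of $\prod_i|\xi-z_i|^{-1/(2d)}$ by $(1+4\beta)^{d_1/d}$. The induction hypothesis for $Q_1$ gives (9).

By Markov's inequality, each minor violates the asserted bound with probability at most $(1+4\beta)\exp(-n^{3/2}/(2d))$. There are $O(n)$ minors for each $n$, so the Borel–Cantelli lemma applies. ∎

### B Proof of Proposition 4

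We work on the event of Lemma 3 and allow complex coefficients. Put

$$d_n(v)=\min_{u\in\mathcal P_n}\|(v-u)T_U\|.$$

It suffices to prove $\limsup d_n(k)^{1/n}\le\varrho^\theta$. Indeed, applying this to $(k-k(0))/x$ enforces $u_n(0)=k(0)$, and taking real parts of the coefficients does not increase the error.

Fix a small $\delta>0$ such that $a:=e^{-2\delta}/\rho>1$, and set

$$a'=e^{-\delta}/\rho,\qquad \ell=\lfloor\theta n\rfloor,\qquad \kappa=\lceil3m\theta^2\sqrt\delta\,n\rceil .$$

Taking $V=\emptyset$ in (8) shows that $\theta\le M$, so $n\le\ell\le Mn$. Let $\mathcal H_a$ be the Hilbert space of row vectors indexed by $U$ with finite norm $\|\cdot\|_a$. The proof has three steps:

1. approximate all vectors in a subspace of codimension at most $\kappa$;
2. remove the exceptional directions, at the cost of $\kappa$ extra lags;
3. let $\delta$ tend to zero.

**Step 1.** The matrix $T$ has finitely many poles in $|x|\le a$ and none in $|x|\le1$. Choose a polynomial $\pi$, with $\pi(0)=1$ and no zeros in $|x|\le1$, such that $F=\pi T_U$ is analytic on $|x|\le a$. The operator $B:v\mapsto vF\bmod x^\ell$ on $\mathcal H_a$ has norm at most $C$ and rank at most $\ell b(U)$. Let $B_n$ be its restriction to $\mathcal P_n$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$ for the norms $\|\cdot\|_a$.

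By (8) and Lemma 2, the size $J$ of $Q_{U,n,\ell}$ satisfies $\ell b(U)-c_0\le J\le m\ell$. Its excess is at most $m\ell^2$.

The map $B_n$ is $u\mapsto uT_U\bmod x^\ell$ followed by multiplication by $\pi$ modulo $x^\ell$. The latter map has determinant one and norm at most $C$, so every exterior power of its inverse has norm at most $C^{m\ell}$. Lemma 3 now gives

$$\sigma_1\cdots\sigma_J\ \ge\ C^{-m\ell}(\rho a)^{m\ell^2}e^{-n^{3/2}}\ \ge\ \exp\big(-2\delta m\theta^2n^2-o(n^2)\big).$$

Each $\sigma_i$ is at most $C$. Hence at most $2m\theta^2\sqrt\delta\,n+o(n)$ of $\sigma_1,\dots,\sigma_J$ are smaller than $e^{-\sqrt\delta n}$.

Let $\mathcal W$ be spanned by the output singular vectors of $B_n$ with $\sigma_i\ge e^{-\sqrt\delta n}$. For large $n$ it has codimension at most $\kappa$ in the range of $B$. Thus $\mathcal S=B^{-1}\mathcal W$ is a closed subspace of $\mathcal H_a$ of codimension at most $\kappa$.

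For $v\in\mathcal S$ there is $u\in\mathcal P_n$ with $Bu=Bv$ and $\|u\|_a\le Ce^{\sqrt\delta n}\|v\|_a$. Since $(v-u)F$ is divisible by $x^\ell$, we have $\|(v-u)F\|\le a^{-\ell}\|(v-u)F\|_a$. Since $1/\pi$ is bounded on the unit circle,

$$d_n(v)\le\epsilon_n\|v\|_a\quad(v\in\mathcal S),\qquad \epsilon_n=Ca^{-\ell}e^{\sqrt\delta n}. \tag{10}$$

**Step 2.** We claim that every $v$ that is analytic on $|x|\le a'$ satisfies

$$d_{n+\kappa}(v)\le\epsilon_n\,(16/\delta)^{\kappa}\max_{|x|\le a'}|v(x)|. \tag{11}$$

By the projection theorem there is a functional $\Psi(h)=\langle hT_U,\chi\rangle$, with $\|\chi\|\le1$, that vanishes on $\mathcal P_{n+\kappa}$ and satisfies $\Psi(v)=d_{n+\kappa}(v)$. If $g$ is a scalar polynomial of degree at most $\kappa$, then $g\mathcal P_n\subseteq\mathcal P_{n+\kappa}$. Hence $|\Psi(gh)|\le\|g\|_\infty d_n(h)$, where $\|g\|_\infty$ is the maximum on the unit circle.

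There are $\kappa+1$ free coefficients in $g$, and $\dim\mathcal S^\perp\le\kappa$. We can therefore choose $g\ne0$ with $\Psi(gh)=0$ for all $h\in\mathcal S^\perp$. Projecting on $\mathcal S$ and using (10) gives

$$|\Psi(gh)|\le\epsilon_n\|g\|_\infty\|h\|_a\qquad\text{for all }h\in\mathcal H_a. \tag{12}$$

We now divide $v$ by $g$. Call a root $z$ of $g$ inner if $|z|\le(a+a')/2$, and outer otherwise. Normalize $g$ so that

$$g=g_1g_2,\qquad g_1=\prod_{\text{inner}}(x-z),\qquad g_2=\prod_{\text{outer}}(1-x/z).$$

Applying $v\mapsto(v-v(z))/(x-z)$ successively for all inner roots gives $v=v_0+g_1v_1$ with $v_0\in\mathcal P_\kappa$. Put $h=v_1/g_2$, so that $\Psi(v)=\Psi(gh)$. The roots contribute to $\|g\|_\infty\|h\|_a$ as follows.

- An inner root multiplies the maximum on $|x|\le a'$ by at most $4/(a'-a)$, and it contributes at most $2/\rho$ to $\|g\|_\infty$.
- An outer root contributes at most $2$ to $\|g\|_\infty$, and $|1-x/z|\ge\rho(a'-a)/2$ on $|x|\le a$.

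Each root thus costs a factor of at most $8/(\rho(a'-a))$, which is at most $16/\delta$ for small $\delta$. Now (12) yields (11).

**Step 3.** Let $v$ consist of the terms of $k$ of degree less than $\ell$. Since $|k_t|\le\varrho^te^{o(t)}$ and $\varrho\ge\rho$,

$$\|(k-v)T_U\|\le\varrho^\ell e^{o(n)},\qquad \max_{|x|\le a'}|v|\le(\varrho/\rho)^\ell e^{o(n)}.$$

Combining this with (11) gives

$$d_{n+\kappa}(k)\le\varrho^{\theta n}\exp\big(2\delta\theta n+\sqrt\delta\,n+\kappa\log(16/\delta)+o(n)\big).$$

The distance $d_n(k)$ is nonincreasing in $n$, and $\kappa/n\to3m\theta^2\sqrt\delta$. Since $\sqrt\delta\log(1/\delta)\to0$ as $\delta\to0$, the result follows. ∎

### C Proof of Proposition 5

The determinant $\Delta_n$ is the Gram determinant of the map $u\mapsto uT$ on $\mathcal P_n$. By the Cauchy–Binet formula, it is the sum of the squares of the minors of size $Mn$ of that map.

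**Upper bound.** Fix $1<a<1/\rho$ and let $F=\pi T$, with $\pi$ chosen as in Appendix B. Since $\|uT\|\le C\|uF\|$, the determinant $\Delta_n$ is at most $C^n$ times the Gram determinant for $F$.

By Lemma 1 and the Smith form, the map $u\mapsto uF\bmod x^\ell$ on $\mathcal P_n$ has nullity at least $n|V|-\ell b(V)$ for every $V$. A nonzero minor of size $Mn$ must therefore use at least $n\phi(\ell/n)$ columns of lag $\ell$ or more, for each $\ell\ge1$. By (5), its excess is at least $\bar\gamma n^2/2-O(n)$.

Each such minor equals $a^{-\text{excess}}$ times the corresponding minor in the bases that are orthonormal for $\|\cdot\|_a$. In those bases the map has norm at most $C$, so its squared minors sum to at most $C^{2Mn}$. Thus $\Delta_n\le a^{-\bar\gamma n^2}e^{O(n)}$. Now let $a$ increase to $1/\rho$.

**Lower bound.** By Lemma 2, the minor $Q_{\mathcal Y,n,Mn+c_0}$ has size $Mn$. Because its columns were chosen greedily, the number of them with lag at least $\ell$ equals the symbolic nullity of $\mathcal T_{\mathcal Y}(n,\ell)$.

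For $\ell\le n$ this nullity is $Mn-m\ell=n\phi(\ell/n)$, since $T(0)$ has full column rank. For $\ell>n$ it is at most $n\phi(\ell/n)+c_0$. By (5), the excess of the minor is at most $\bar\gamma n^2/2+O(n)$. Lemma 3 gives

$$\Delta_n\ge\rho^{\bar\gamma n^2+O(n)}\exp(-2n^{3/2}).$$

This proves the limit. ∎

### D Proofs of Propositions 1 and 2

Proposition 2 follows from the upper bound in Proposition 5, because $\Delta_n=\prod_{j<n}\det\Lambda_j$. By (7), it suffices to prove Proposition 1 for $\Sigma_n$.

**Upper bounds.** Let $U$ attain the right endpoint of the $h$-th side of the polygon. Then $U$ maximizes $|V|-\theta_hb(V)$, so (8) holds with $\theta=\theta_h$. Put $\nu=|U|-b(U)$, which is the number of exponents listed for the first $h$ sides.

By Lemma 1 and Cramer's rule, the left kernel of $T_U$ contains $\nu$ independent vectors $k_1,\dots,k_\nu$ that have real coefficients and are analytic in $|x|<1/\rho$. We may assume that their values at zero are independent. Otherwise, replace one of them by a constant linear combination that vanishes at zero, divided by $x$. This lowers the order of vanishing of $k_1\wedge\dots\wedge k_\nu$ at zero, so the process terminates.

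Apply Proposition 4 to each $k_i$ with $\varrho=\rho$. Since $k_iT_U=0$, (7) shows that $c^\top\Sigma_nc\le\rho^{2\theta_hn}e^{o(n)}|c|^2$ on the span of the $k_i(0)$. The min-max principle, applied for every side, gives

$$\log\lambda_i(\Sigma_n)\le2\gamma_in\log\rho+o(n),\qquad i=1,\dots,L-p. \tag{13}$$

**Lower bounds.** Let $\omega_n=\log\det\Sigma_n$. This sequence is nonincreasing, and it is finite by Proposition 5. All eigenvalues are bounded, so (13) gives $\omega_n\le2\bar\gamma n\log\rho+o(n)$.

Fix $\delta>0$ and let $n'=\lceil(1+\delta)n\rceil$. Monotonicity and Proposition 5 give

$$(n'-n)\,\omega_n\ \ge\ \log\Delta_{n'}-\log\Delta_n\ =\ \bar\gamma(n'^2-n^2)\log\rho+o(n^2).$$

Letting $\delta\to0$ shows that $\omega_n=2\bar\gamma n\log\rho+o(n)$. The bounds (13) add up to this value and the other eigenvalues are bounded. Each bound in (13) is therefore an asymptotic equality. ∎

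### E Proof of Proposition 3

**Part (a).** The maximal minors of $H$ have no common zero in $|x|<1/\varrho$. They therefore generate the unit ideal in the ring of functions analytic on that disc [19, Theorem 15.15]. Combining the corresponding adjugate matrices gives an analytic left inverse $H^\dagger$, whose coefficients we may take to be real. Put

$$k=\big(I+(H(0)-H)H^\dagger\big)\,[\,I-G\quad -R\,].$$

Then $k(0)=[I\ \ -R(0)]$ and $ky=H(0)e=\breve e$. By (4), condition (8) holds for $U=\mathcal Y$ and $\theta=\gamma_*$. Apply Proposition 4 to each row of $k$, and insert the resulting polynomials in (6).

**Part (b).** By Hall's theorem, for every node $j$ the noise sources can be matched to distinct nodes other than $j$. We use this twice.

*The last slope exceeds one.* Such a matching, together with the paths of length zero at the excitations, shows that $b(\mathcal Y\setminus\{w_j\})=m$. If $r_k$ enters node $j$, replacing the path of length zero at $r_k$ by $r_k\to w_j$ shows that $b(\mathcal Y\setminus\{r_k\})=m$. Hence $m-b(U)\le M-|U|-1$ for every $U\ne\mathcal Y$. It follows that $\gamma_*=\gamma_{L-p}>1$.

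*Almost surely $H$ has full column rank in $|x|<1/\rho$.* This holds at $x=0$. Suppose that $H(x_0)v=0$ with $x_0\ne0$, where $v\ne0$ has minimal support $X$. The columns $X$ of $H(x_0)$ then have rank $|X|-1$. More than $|X|-1$ nodes are entered by $X$, so the row of one such node $j$ can be deleted without changing this rank.

There are finitely many pairs $(X,j)$, so fix one, together with a source $i\in X$ that enters $j$. By the matching property, the columns $X$ without row $j$ have a maximal minor that almost surely does not vanish identically. Condition on all coefficients except the one of $H_{ji}$ at lag one. There are then countably many candidates $x_0$, and each determines $v$ up to scale. For each candidate, row $j$ annihilates $v$ for at most one value of the remaining coefficient, because $x_0v_i\ne0$. This event has probability zero.

Part (a) now applies with $\varrho=\rho$. Conversely, $\breve\Lambda$ has $L-p$ zero eigenvalues, so Weyl's inequality gives $\|\Lambda_n-\breve\Lambda\|\ge\lambda_{L-p}(\Lambda_n)$. Proposition 1 supplies the matching lower bound. ∎

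### F Proofs of Corollaries 1 and 2

**Corollary 1.** Let $y'$, $s'$ and $T'$ belong to the opened network. Then $y'=Sy$ for a constant invertible matrix $S$. Also $s'=\Xi(x)s$, where $\Xi$ and $\Xi^{-1}$ are bounded on the unit circle because both networks are stable. Hence $\|uT\|$ and $\|uS^{-1}T'\|$ agree up to constant factors, uniformly in $u$.

Multiplication by $S^{-1}$ preserves degrees and transforms the constraints on $u(0)$ invertibly. The eigenvalue rates of $\Sigma_n$, and Proposition 4 for $U=\mathcal Y$, therefore carry over from the opened network. The matrix $H$ is the same in both networks. The conclusions follow from (7) and Appendix E. ∎

**Corollary 2.** We first show that, uniformly in $u\in\mathcal P_{n+1}$,

$$\|uT\|\ge(\rho^{2\bar\gamma}/2)^ne^{-o(n)}\|u\|. \tag{14}$$

Let $\|u\|=1$. Each coefficient of a polynomial of degree at most $n$ is bounded by $2^n$ times the geometric mean of its modulus on the unit circle. The geometric mean of $|u|^2$ is therefore at least $4^{-n}/(M(n+1))$. By the Szegő–Kolmogorov formula, the Gram determinant of $u,xu,\dots,x^{n-1}u$ is at least the $n$-th power of this number.

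The Gram determinant of the images of these vectors under $T$ is at most $\|uT\|^{2n}$, by Hadamard's inequality. Dividing it by the previous determinant gives the determinant of the form $\|vT\|^2$ on an $n$-dimensional subspace of $\mathcal P_{2n}$. By eigenvalue interlacing, this ratio is at least $C^{-n}\Delta_{2n}$. Proposition 5 now gives (14).

Let $T^{[\mu]}$ be the transfer matrix after truncation at lag $\mu$. For large $\mu$ the truncated network is stable, and $|T-T^{[\mu]}|\le\rho^\mu e^{o(\mu)}$ on the unit circle. Choose $c$ with $\rho^c<\rho^{2\bar\gamma+\gamma_1}/2$. For $\mu_n\ge cn$ and large $n$, (14) gives

$$\|u(T-T^{[\mu_n]})\|\le\rho^{\gamma_1n}\|uT\|\qquad(u\in\mathcal P_{n+1}).$$

By (7), the eigenvalues of $\Sigma_n$ change by factors that tend to one. This preserves Proposition 1, and with it the lower bound in Proposition 3(b). The polynomials used in Appendix E have bounded $\|u_nT\|$, so their errors change by $O(\rho^{\gamma_1n})$. Since $\gamma_1\ge\gamma_*$, the upper bound is preserved too. ∎
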